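\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}

\title{Three-point supports and the representation of $\max$-compatible families: a M\"untz-type criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete random variable can be generated by giving each outcome an independent key, whose law depends only on the weight of that outcome, and returning the outcome with the largest key. Aletti proved that such a generator is exact on supports of all sizes if and only if the key of weight $a$ has distribution function $F^a$, with $F$ continuous. We prove that exactness on supports of three points is enough. We then show how this depends on the set $A$ of admissible weights. If $A$ is an interval, supports of at most three points suffice exactly when $A$ is unbounded. If $A$ is a regularly spaced sequence, they suffice exactly when $\sum_{a\in A}1/a=\infty$. They suffice for the integers and for the primes, but not for the squares.
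\end{abstract}

\section{Introduction}

This paper studies when a generator of discrete random variables that is exact on very small supports must be exact on all of them. The answer connects the theory of discrete choice with approximation by sums of exponentials.

The generators in question receive positive weights $a_1,\dots,a_n$, draw independent keys $X_i$ with distribution functions $F_{a_i}$, and return the index of the largest key. The output should be $i$ with probability $a_i/(a_1+\dots+a_n)$, which is Luce's choice rule \cite{Luce}. Familiar instances are the Gumbel-max trick, surveyed in \cite{Huijben}, and weighted reservoir sampling \cite{ES}. Two kinds of uniqueness theorem are known.

The first kind assumes \emph{additive noise}, so that the $F_a$ are translates of one distribution. Luce's rule then forces the Gumbel law \cite{McFadden,Yellott}. Yellott \cite{Yellott} proved that comparisons of triples suffice for this conclusion and that comparisons of pairs do not.

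The second kind allows \emph{arbitrary families}, but uses supports of all sizes. Aletti \cite[Theorem 3.1]{Aletti} calls $\{F_a,a>0\}$ $\max$-compatible if the generator is exact for every $n$, and proves that this is equivalent to $F_a=F^a$ for a continuous distribution function $F$. Dagsvik \cite{Dagsvik} obtained a corresponding representation for an infinite universe of alternatives. The proof in \cite{Aletti} identifies a function from all its moments, and each further moment needs a larger support. For finitely many independent keys, the set of possible laws of the ranking has recently been studied in \cite{Babson,Turvey}.

Our first result is that Aletti's representation follows from the case $n=3$ alone. It thus has the support size of Yellott's theorem, which is the least possible, with no assumption on the form of the noise. The representation persists when supports of two and three points are tested only on a thin set of weights, such as the primes.

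Our second result shows where this stops. If the set of weights is bounded, or if the sum of its reciprocals converges, we construct a generator that is exact on all supports of at most three points and wrong on some larger support. Together the two results give a necessary and sufficient condition for intervals and for regular sequences of weights. For sequences it is the condition of M\"untz's approximation theorem (see \cite{Almira}).

The proofs borrow some classical devices. Exponential sums that approximate a step function appear in the theory of bounded moments \cite{MRN}, and their interpretation through sums of exponential variables is standard (see \cite{HW,Feller}). The counterexample for summable reciprocals removes an error by successive oscillations, in the manner of Nash \cite{Nash}. It uses the signed area swept by fast oscillations, as in control theory \cite{SL}, and compactly supported functions with prescribed exponential moments, as in M\"untz theory \cite{LK}.

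Section~\ref{sec:examples} presents two generators that pass small tests and are nevertheless wrong. Section~\ref{sec:results} states the results, and Section~\ref{sec:concl} describes what remains open. The proofs are in the appendices, with the auxiliary lemmas first.

\section{Motivating examples}\label{sec:examples}

The first example recalls the known fact that pairs are not enough, even when all positive weights are tested.

\begin{example}[A generator that is exact on pairs]\label{exa:pairs}
Give an outcome of weight $a$ the key $a\mathcal E$, where $\mathcal E$ is a standard exponential variable. For independent copies, $P(a\mathcal E>b\mathcal E')=a/(a+b)$. With weights $2,1,1$, however, the first outcome is returned with probability
\[
E\big[(1-e^{-2\mathcal E})^2\big]=1-\tfrac23+\tfrac15=\tfrac8{15}\neq\tfrac12 .
\]
\end{example}

The second example shows that triples can fail too, on a whole continuum of weights.

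\begin{example}[A generator that is exact on triples of bounded weights]\label{exa:zigzag}
Fix $M>0$ and put $\delta=1/(4M)$. The distribution functions $f_a(t)=e^{a\delta(t-1)}$, $t\le1$, give an exact generator. Let $Z:[0,1]\to[0,1]$ be the zigzag that equals $3t$, $2-3t$ and $3t-2$ on the three successive thirds of $[0,1]$. For $0<a\le M$, keep $F_a=f_a$ on $(-\infty,0]$, and on $[0,1]$ set
\begin{equation}\label{eq:zigzag}
F_a(t)=f_a(Z(t))+\ell_a\,(t-Z(t)),\qquad \ell_a=6\int_0^1u(1-u)f_a'(u)\,du .
\end{equation}
We show in Appendix~\ref{app:bounded} that the $F_a$ are distribution functions, and that the new generator is exact on two and three points for all weights in $(0,M]$. It is not exact on all supports, even if only two different weights are used.
\end{example}

Since $M$ is arbitrary, any proof that triples suffice must use arbitrarily large weights, even to compare $F_1$ with $F_2$.

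\section{Theoretical and applied results}\label{sec:results}

Throughout, $A\subset(0,\infty)$ is a set of at least two weights, and $\mathcal C=\{F_a,a\in A\}$ is a family of distribution functions on $\mathbb R$. No continuity is assumed, either in the argument or in $a$. As in \cite{Aletti}, $X\cong F$ means that $X$ has distribution function $F$.

\begin{definition}
The family $\mathcal C$ has property $(\mathrm P_n)$ if, for all $a_1,\dots,a_n\in A$, not necessarily distinct, and independent $X_i\cong F_{a_i}$,
\[
P\big(X_1>\max(X_2,\dots,X_n)\big)=\frac{a_1}{a_1+\dots+a_n}.
\]
It is \emph{$\max$-compatible} if $(\mathrm P_n)$ holds for all $n\ge2$, and \emph{$3$-compatible} if $(\mathrm P_2)$ and $(\mathrm P_3)$ hold. The set $A$ is \emph{determining} if every $3$-compatible family indexed by $A$ is $\max$-compatible.
\end{definition}

\begin{definition}
A sequence $0<a_1<a_2<\cdots$ is \emph{regular} if
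\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} there is $\kappa>0$ such that $a_{k+1}-a_k\ge\kappa\,a_k/k$ for all $k$;
\item\label{R2} $a_k/k$ is asymptotically equivalent to a positive nondecreasing sequence.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:convex}
Every increasing positive sequence with nondecreasing gaps is regular. Indeed, $(a_k-a_1)/(k-1)$ is then nondecreasing, asymptotic to $a_k/k$, and at most $a_{k+1}-a_k$.
\end{remark}

\begin{theorem}[Representation of $3$-compatible families]\label{thm:main}
Suppose that $A$ contains a regular sequence $(a_k)$ with $\sum_k1/a_k=\infty$. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item\label{a} $\mathcal C$ is $3$-compatible;
\item\label{b} $\mathcal C$ is $\max$-compatible;
\item\label{c} there is a continuous distribution function $F$ such that $F_a=F^a$ for all $a\in A$.
\end{enumerate}
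When $A=(0,\infty)$, they are also equivalent to:
\begin{enumerate}[label=(\alph*),start=4]
\item\label{d} $\mathcal C$ has property $(\mathrm P_n)$ for one value of $n\ge3$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $A=(0,\infty)$, the equivalence of \ref{b} and \ref{c} is Aletti's theorem. Hence all its other equivalent forms, and the classification of additive and multiplicative noise in \cite{Aletti}, follow from $(\mathrm P_3)$ alone. For $F_a(t)=F(t-\log a)$ we get $F(t-\log a)=F(t)^a$, so $F$ is a Gumbel law, as in Yellott's theorem. Example~\ref{exa:pairs} shows that $n=2$ cannot be allowed in \ref{d}.
\end{remark}

\subsection{Generation with restricted weights}

The converse needs no regularity or separation of the weights.

\begin{theorem}[Sets that are not determining]\label{thm:neg}
Suppose that $A$ is bounded, or that $\sum_{a\in A}1/a<\infty$. Then there is a $3$-compatible family $\{F_a,a\in A\}$ for which the functions $F_a^{1/a}$ are pairwise different. No subfamily with two or more weights is $\max$-compatible.
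\end{theorem}

\begin{corollary}[Characterization of determining sets]\label{cor:iff}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item An interval is determining if and only if it is unbounded.
\item A regular sequence $(a_k)$ is determining if and only if $\sum_k1/a_k=\infty$.
\item Every unbounded set with bounded gaps is determining, and so is the set of primes.
\end{enumerate}
\end{corollary}

\subsection{Vademecum for common sets of weights}

The table lists some sets of weights according to whether exactness on at most three points certifies the generator. In the sequences, $k$ runs over the integers $k\ge3$.

\begin{center}
\begin{tabular}{l|l}
\hline
determining & not determining\\
\hline
half-lines $[M,\infty)$ & intervals $(0,M]$\\
integers, primes & squares, powers of $2$\\
$k^p$ with $0<p\le1$ & $k^p$ with $p>1$\\
$k(\log k)^p$ with $0\le p\le1$ & $k(\log k)^p$ with $p>1$\\
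\hline
\end{tabular}
\end{center}

Thus three points certify a generator whose inputs are arbitrary counts. They do not certify one whose inputs are scores in $(0,1]$.

\section{Conclusions}\label{sec:concl}

The representation $F_a=F^a$ is forced by supports of at most three points as soon as there are enough large weights. For intervals and regular sequences we have found exactly how many are enough.

We have not classified all subsets of $(0,\infty)$. A determining set must be unbounded and have a divergent sum of reciprocals, but our sufficient condition also asks for a regular subsequence. The integers in $\bigcup_k[c_k,2c_k]$, with $c_k$ growing very fast, are covered by neither theorem. It would also be of interest to know how far $F_2$ can be from $F_1^2$, as a function of $M$, for a $3$-compatible family on $(0,M]$.

\appendix

\section{Basic results from probability theory and analysis}

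We put $A_0=A\cup\{0\}$, $F_0\equiv1$ and $x_+=\max(x,0)$. The first lemma adapts the continuity and moment arguments of \cite{Aletti} to an arbitrary set of weights.

\begin{lemma}\label{lem:basic}
The family $\mathcal C$ is $3$-compatible if and only if every $F_a$ is continuous and
\begin{equation}\label{eq:triple}
\int_{\mathbb R}F_aF_b\,dF_c=\frac{c}{a+b+c},\qquad a,b\in A_0,\quad c\in A.
\end{equation}
It is $\max$-compatible if and only if $F_a=F^a$ for a continuous distribution function $F$ and all $a\in A$.
\end{lemma}

\begin{proof}
Under $(\mathrm P_2)$, two independent keys of equal weight are tied with probability $0$, so $F_a$ has no atoms. For continuous families, \eqref{eq:triple} restates $(\mathrm P_2)$ and $(\mathrm P_3)$.

If $F_a=F^a$, then $\int F^s\,d(F^a)=a/(a+s)$ gives every $(\mathrm P_n)$. Conversely, let $\mathcal C$ be $\max$-compatible and $X\cong F_a$. Then $E[F_b(X)^k]=a/(a+kb)$ for all integers $k\ge0$. Moments determine a law on $[0,1]$, so $F_b(X)$ has the continuous distribution function $u^{a/b}$. The inclusions
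\[
\{F_b(X)<F_b(t)\}\subset\{X\le t\}\subset\{F_b(X)\le F_b(t)\}
\]
now give $F_a(t)=F_b(t)^{a/b}$.
\end{proof}

For a nonempty finite set $B\subset(0,\infty)$, $b\in B$ and $c>0$, define
\[
\lambda_B(b)=\prod_{b'\in B\setminus\{b\}}\Big(1-\frac b{b'}\Big)^{-1},\qquad
\Pi_B(c)=\prod_{b'\in B}\Big(1+\frac c{2b'}\Big)^2 .
\]

\begin{lemma}\label{lem:exp}
For $r\ge0$ and $c>0$,
\[
\int_0^\infty\Big(1-\sum_{b\in B}\lambda_B(b)e^{-b(s+r)}\Big)^2ce^{-cs}\,ds\le\frac{e^{cr}}{\Pi_B(c)} .
\]
\end{lemma}

\begin{proof}
Let $Y$ be a sum of independent exponential variables with rates $b\in B$, and let $Y'$ be an independent copy. Partial fractions in $Ee^{-zY}=\prod_b(1+z/b)^{-1}$ show that $Y$ has distribution function $G(s)=1-\sum_b\lambda_B(b)e^{-bs}$, $s\ge0$. The integral is therefore at most
\[
e^{cr}\int_0^\infty G(s)^2ce^{-cs}\,ds=e^{cr}Ee^{-c\max(Y,Y')}\le e^{cr}Ee^{-c(Y+Y')/2}=\frac{e^{cr}}{\Pi_B(c)}.\qedhere
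\]
\end{proof}

Regularity enters the proof of Theorem~\ref{thm:main} only through the next lemma.

\begin{lemma}\label{lem:nodes}
Let $(a_k)$ be regular, with $\sum_k1/a_k=\infty$. There are a constant $C$ and, for all large $q$, finite subsets $B_q$ of the sequence such that, as $q\to\infty$,
\[
\sum_{b\in B_q}\frac1b\to\infty,\qquad\sum_{b\in B_q}\frac1{b^2}\to0,\qquad
|\lambda_{B_q}(b)|\le C\,\Pi_{B_q}(b)\quad\text{for all }b\in B_q .
\]
\end{lemma}

\begin{proof}
Put $b_j=a_{qj}$. By monotonicity $\sum_j1/b_j=\infty$, so we may take $B=B_q=\{b_1,\dots,b_n\}$ with $\sum_{j\le n}1/b_j\ge q$. By \ref{R2}, $a_k/k$ is bounded away from $0$, so $\sum_jb_j^{-2}\le\sum_{k\ge q}a_k^{-2}\to0$.

For the last assertion let $\phi(x)=\log|1-x|+2\log(1+x/2)$. Then
\begin{equation}\label{eq:ratio}
\log\frac{\Pi_B(b_j)}{|\lambda_B(b_j)|}\ge\sum_{i\le n,\ i\ne j}\phi(b_j/b_i).
\end{equation}
The function $\phi$ is negative and decreasing on $(0,1)$, and is $O(x^2)$ at $0$. On $(1,\infty)$ it is increasing and at most $3\log x$. Moreover, for $x>1$,
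\[
\int_0^x\phi(1/u)\,du=(x-1)\log(x-1)+(2x+1)\log\big(x+\tfrac12\big)-3x\log x+\log2,
\]
which tends to $\log2$ as $x\to\infty$.

We may take $\kappa\le1$ in \ref{R1}, and then $a_{k+1}/a_k\ge(1+1/k)^\kappa$. Let $0<\theta<1$ and $\rho(x)=\max(x^\kappa,\theta x)$, so that $1<\rho(x)\le x$ for $x>1$. Using also \ref{R2}, for all large $q$ we have
\[
b_j/b_i\ge\rho(j/i)\qquad\text{whenever }j>i\ge1 .
\]
Define $\Psi(u)=\phi(\rho(1/u))$ for $0<u<1$ and $\Psi(u)=\phi(1/\rho(u))$ for $u>1$. By the monotonicity of $\phi$, we have $\phi(b_j/b_i)\ge\Psi(i/j)$ for all $i\ne j$.

The function $\Psi$ is integrable, since its singularities at $0$ and $1$ are logarithmic and it is $O(u^{-2})$ at infinity. As $\theta\uparrow1$ it increases to $\phi(1/u)$. Since $\log2>1/2$, we can fix $\theta$ so that $\int_0^\infty\Psi\ge1/2$.

Finally, $\Psi$ decreases on $(0,1)$, where it is at most $3\log(1/u)$, and it is negative and increasing on $(1,\infty)$. Compare $\Psi(i/j)$ with the mean of $\Psi$ over $[i/j,(i+1)/j]$ when $i<j$, and over $[(i-1)/j,i/j]$ when $i>j$. The right side of \eqref{eq:ratio} is then at least
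\[
j\int_{1/j}^\infty\Psi(u)\,du\ge\frac j2-3\log j-3,
\]
which is bounded below for $j\ge1$.
\end{proof}

The last auxiliary result is an interpolation estimate. Suppose that $A\subset(4,\infty)$ and $\sum_{a\in A}1/a<\infty$. Let $N(x)$ be the number of elements of $A$ not exceeding $x$, and put
\[
W_m=m+\sum_{a\in A,\ a\le2^{m+2}}\log\frac{2^{m+4}}a,\qquad m\ge1 .
\]
This sequence increases to infinity, and
\begin{equation}\label{eq:W}
W_m\ge m+N(2^{m+2}),\qquad\sum_m2^{-m}W_m<\infty .
\end{equation}
The second claim holds because each $a\in A$ contributes $O(1/a)$ to the sum over $m$.

The integral of $(-\log|1-x/a|)_+$ over $x>0$ is $2a$. By averaging over $x\in(2^m,2^{m+1})$, we can choose $K_m\in(2^m,2^{m+1})\setminus A$ with
\begin{equation}\label{eq:cuts}
\sum_{a\in A,\ a\le2^{m+2}}\big(-\log|1-K_m/a|\big)_+\le8N(2^{m+2}).
\end{equation}
Define
\[
\Omega_l=\{\zeta\in\mathbb C:K_{l-1}<|\zeta|<K_l,\ |\arg\zeta|<\pi/4\},\qquad
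\Omega=\{0\}\cup\bigcup_{l\ge2}\Omega_l .
\]
Then $A_0\subset\Omega$.

\begin{lemma}\label{lem:interp}
Let $K=K_m$ and $n=N(K)$. Let $g$ be defined on $\Omega\cap\{|\zeta|<K\}$, holomorphic away from $0$, with $|g|\le1$. Then the polynomial $Q(z)=\sum_{i=0}^nq_i(z/2K)^i$ that agrees with $g$ on $A_0\cap[0,K)$ satisfies $|q_i|\le e^{CW_m}$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $p(z)=z\prod_{a\in A,\,a<K}(1-z/a)$. For $|z|=2K$, Lagrange's formula and the residue theorem give
\[
\frac{Q(z)}{p(z)}=\frac{g(0)}z+\sum_{l=2}^m\frac1{2\pi i}\oint_{\partial\Omega_l}\frac{g(\zeta)\,d\zeta}{p(\zeta)(z-\zeta)},
\]
where the boundaries are approached from inside. Their total length is $O(K)$, and on them $|\zeta|\ge1$ and $|z-\zeta|\ge K$.

On the rays $\arg\zeta=\pm\pi/4$, every factor $|1-\zeta/a|$ is at least $2^{-1/2}$. On a circle $|\zeta|=K_l$ with $l\le m$, we have $|1-\zeta/a|\ge|1-K_l/a|$. This is at least $1/2$ if $a>2^{l+2}$, and \eqref{eq:cuts} controls the product of the other factors. Hence $|p(\zeta)|\ge e^{-9W_m}$ on the contours.

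On $|z|=2K$ we have $|p(z)|\le2K\prod_{a<K}(3K/a)\le4e^{W_m}$. So $|Q|\le e^{CW_m}$ on this circle, and Cauchy's estimates finish the proof.
\end{proof}

\section{Proof of the main results}

\subsection{The representation theorem}

Triples determine the $L^2(dF_c)$ norm of every linear combination of the $F_a$. Monotonicity turns this into an inequality between the values of the family at a single point.

\begin{lemma}\label{lem:key}
Let $\mathcal C$ be $3$-compatible. Fix $t\in\mathbb R$ and write $p_a=F_a(t)$. For a nonempty finite set $B\subset A$ and $r\ge0$, put
\[
S_B(r)=\sum_{b\in B}|\lambda_B(b)|\,e^{-br}p_b .
\]
Then, for every $c\in A$,
\begin{equation}\label{eq:key}
p_c\,\big(1-S_B(r)\big)_+^2\le\frac{e^{cr}}{\Pi_B(c)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=1-\sum_{b\in B}\lambda_B(b)e^{-br}F_b$. The right side of \eqref{eq:triple} equals $\int_0^\infty e^{-as}e^{-bs}ce^{-cs}ds$. Expanding the square, we see that $\int h^2\,dF_c$ is the integral in Lemma~\ref{lem:exp}. On $(-\infty,t]$, which has $dF_c$-measure $p_c$, we have $h\ge1-S_B(r)$.
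\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:basic} shows that \ref{b} and \ref{c} are equivalent, and \ref{b} clearly implies \ref{a} and \ref{d}.

We prove that \ref{a} implies \ref{c}. Since the $F_a$ are continuous, it is enough to fix $t$ and show that $p_a^{1/a}$ does not depend on $a$. We may assume that $p_{c_0}>0$ for some $c_0\in A$.

Take $B=B_q$ from Lemma~\ref{lem:nodes}. All limits below are for $q\to\infty$. Put
\[
\mu=\sum_{b\in B}\frac1b\to\infty,\qquad v=\sum_{b\in B}\frac1{b^2}\to0,\qquad\beta=\min B\to\infty .
\]
For fixed $c$ we have $\Pi_B(c)=e^{c\mu+o(1)}$. Hence \eqref{eq:key}, with $c=c_0$ and $r=0$, shows that $S_B(0)>1/2$ for large $q$. The function $S_B$ is continuous and vanishes at infinity, so there is $r=r_q>0$ with
\[
S_B(r)=\tfrac12 .
\]
Put $\sigma=\mu-r$. We claim that
\begin{equation}\label{eq:claim}
p_a\,e^{a\sigma}\to1\qquad\text{for every fixed }a\in A .
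\end{equation}
This gives $p_a^{1/a}=\lim e^{-\sigma}$, which does not depend on $a$.

For the upper bound in \eqref{eq:claim}, let $r'=r+\beta^{-1/2}$. Then $S_B(r')\le e^{-\sqrt\beta}\to0$. Applying \eqref{eq:key} with $r'$ and $c=a$ gives $p_a(1-o(1))\le e^{-a\sigma+o(1)}$. Thus $\limsup p_ae^{a\sigma}\le1$.

For the lower bound, take $q$ so large that $\beta>a$, and let $B'=B\cup\{a\}$. Then
\[
\lambda_{B'}(a)=\prod_{b\in B}\Big(1-\frac ab\Big)^{-1}=e^{a\mu+o(1)},\qquad
|\lambda_{B'}(b)|=\frac a{b-a}\,|\lambda_B(b)|\quad(b\in B).
\]
Since $S_B(r)=1/2$, it follows that
\begin{equation}\label{eq:Sprime}
S_{B'}(r)=p_a\,e^{a\sigma+o(1)}+o(1).
\end{equation}
For $b\in B$ we have $\Pi_{B'}(b)\ge\Pi_B(b)\,b^2/(4a^2)$. Apply \eqref{eq:key} to $B'$ with $c=b$, and multiply by $|\lambda_B(b)|e^{-br}$. By Lemma~\ref{lem:nodes},
\[
|\lambda_B(b)|e^{-br}p_b\,\big(1-S_{B'}(r)\big)_+^2\le\frac{4a^2}{b^2}\,\frac{|\lambda_B(b)|}{\Pi_B(b)}\le\frac{4Ca^2}{b^2}.
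\]
Summing over $b\in B$, we obtain
\[
\tfrac12\big(1-S_{B'}(r)\big)_+^2\le4Ca^2v\to0 .
\]
With \eqref{eq:Sprime} this gives $\liminf p_ae^{a\sigma}\ge1$. So \eqref{eq:claim} holds, and \ref{c} follows.

It remains to show that \ref{d} implies \ref{a} when $A=(0,\infty)$. Assume $(\mathrm P_n)$ with $n\ge3$, and take $n-1$ independent keys of weights $b_1,\dots,b_{n-1}$. Adding a key whose weight tends to $0$ shows that the $i$-th of the original keys is strictly the largest among them with probability at least $b_i/\sum_jb_j$. These events are disjoint and the lower bounds add up to $1$, so $(\mathrm P_{n-1})$ holds. Descending induction gives \ref{a}.
\end{proof}

\subsection{Bounded sets of weights}\label{app:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:neg} for bounded $A$]
Let $A\subset(0,M]$ and use the family of Example~\ref{exa:zigzag}. For $f\in C^1[0,1]$ put
\[
\ell(f)=6\int_0^1u(1-u)f'(u)\,du=12\int_0^1\big(u-\tfrac12\big)f(u)\,du,\qquad
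Tf=f\circ Z+\ell(f)(\mathrm{id}-Z).
\]
The linear map $T$ preserves the values at $0$ and $1$. It fixes the identity function, since $\ell(\mathrm{id})=1$, and it acts as composition with $Z$ on $\ker\ell$. In particular $T1=1$. We claim that
\begin{equation}\label{eq:T}
\int_0^1Tf\;Tg\;d(Th)=\int_0^1fg\,dh,\qquad f,g,h\in C^1[0,1].
\end{equation}
The preimages of $u$ under $Z$ are $u/3$, $(2-u)/3$ and $(2+u)/3$. Their mean is $(4+u)/9$ and their alternating sum is $u$. Hence, for continuous $w$, with all integrals over $[0,1]$,
\begin{align}
\int w(Z)\,dt&=\int w\,du,&\int t\,w(Z)\,dt&=\int\frac{4+u}9\,w\,du,\label{eq:z1}\\
\int w(Z)\,dZ&=\int w\,du,&\int t\,w(Z)\,dZ&=\int u\,w\,du.\label{eq:z2}
\end{align}
If $\ell(w)=0$, the last integral in \eqref{eq:z1} equals $\int uw\,du$.

By trilinearity, we may assume in \eqref{eq:T} that each of $f,g,h$ is either the identity or an element of $\ker\ell$. If all three are the identity, there is nothing to prove. The other cases with $h=\mathrm{id}$ follow from \eqref{eq:z1}. If $h\in\ker\ell$ and at least one of $f,g$ is in $\ker\ell$, use \eqref{eq:z2}. If $h\in\ker\ell$ and $f=g=\mathrm{id}$, then
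\[
\int t^2\,d(h\circ Z)=h(1)-2\int t\,h(Z)\,dt=h(1)-2\int uh\,du=\int u^2\,dh .
\]
This proves \eqref{eq:T}.

By \eqref{eq:zigzag}, $F_a=Tf_a$ on $[0,1]$. The number $\ell_a$ is an average of $f_a'$, so $f_a'/\ell_a$ takes values in $[e^{-1/4},e^{1/4}]\subset(2/3,4/3)$. Therefore
\[
F_a'=\ell_a\pm3\big(f_a'(Z)-\ell_a\big)>0
\]
on each third of $[0,1]$, and $F_a$ is a continuous distribution function. The $f_a$ satisfy \eqref{eq:triple}, and by \eqref{eq:T} so do the $F_a$.

The left derivative of $F_a^{1/a}$ at $1$ is
\[
\frac{3a\delta-2\ell_a}a=\delta\Big(3-12\int_0^1u(1-u)e^{a\delta(u-1)}\,du\Big),
\]
which is strictly increasing in $a$. So the functions $F_a^{1/a}$ are pairwise different, and Lemma~\ref{lem:basic} gives the last assertion of the theorem.
\end{proof}

\subsection{Weights with summable reciprocals}

Assume now that $\sum_{a\in A}1/a<\infty$. Multiplying all weights by a constant does not change the problem, so we may assume $A\subset(4,\infty)$ and use the notation of Lemma~\ref{lem:interp}. We start from the exact family $e^{at}$, $t\le0$, and perturb it on one interval. The resulting error in \eqref{eq:triple} is then removed by further perturbations on a sequence of adjacent intervals. Summability ensures that these intervals all fit to the left of $0$.

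Call a function on $\Omega^d$ \emph{admissible} if it is real on $A_0^d$ and, in each variable separately, holomorphic on $\Omega\setminus\{0\}$. For $\tau\in\mathbb R$ put
\[
\|g\|_\tau=\sup_{\Omega^d}|g(\zeta_1,\dots,\zeta_d)|\,e^{-\tau\re(\zeta_1+\dots+\zeta_d)} .
\]
This norm is nonincreasing in $\tau$ and multiplicative on tensor products. We write $g\wedge h=g\otimes h-h\otimes g$, and $\gamma(t)$ for the function $\zeta\mapsto e^{\zeta t}$.

A \emph{defect} is an admissible function on $\Omega^3$ that is antisymmetric in the last two variables and vanishes when either of them is $0$. A \emph{perturbation} is a finite sum $D(t)=\sum_id_i(t)g_i$, where the $d_i$ are real, compactly supported $C^1$ functions and the $g_i$ are admissible on $\Omega$ with $g_i(0)=0$. A subscript $a\in A_0$ on $\gamma$ or $D$ denotes evaluation at $\zeta=a$, and primes denote derivatives in $t$.

To a perturbation we attach the defect
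\begin{equation}\label{eq:RD}
R[D]=\int\Big(\gamma\otimes(D\wedge\gamma')+\tfrac12\gamma\otimes(D\wedge D')+\tfrac12D\otimes(D\wedge\gamma')+\tfrac13D\otimes(D\wedge D')\Big)\,dt .
\end{equation}
If a compact interval $I$ contains the support of $D$, then for $a,b,c\in A_0$,
\begin{equation}\label{eq:stokes}
\int_I(\gamma_a+D_a)(\gamma_b+D_b)\,d(\gamma_c+D_c)-\int_I\gamma_a\gamma_b\,d\gamma_c=R[D](a,b,c)+R[D](b,a,c).
\end{equation}
To see this, put $G=\gamma+sD$. One integration by parts gives
\[
\frac d{ds}\int_IG_aG_bG_c'\,dt=\int_I\Big(G_a(D_bG_c'-G_b'D_c)+G_b(D_aG_c'-G_a'D_c)\Big)\,dt,
\]
and \eqref{eq:stokes} follows on integrating over $s\in[0,1]$.

\begin{lemma}[One correction]\label{lem:step}
There is an absolute constant $C_0\ge3$ with the following property. Let $m\ge1$, $L\ge C_0W_m$ and $\epsilon=e^{-L}$, and suppose that $\delta=2^{-m}L\le1$. Let $R$ be a defect with $\|R\|_\tau\le\epsilon$. Then there are a perturbation $D$ supported in $(\tau,\tau+3\delta)$ and a defect $\widetilde R$ such that
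\[
\sup_t\|D'(t)\|_\tau\le1,\qquad\widetilde R=R+R[D]\ \text{ on }A_0^3,\qquad\|\widetilde R\|_{\tau+4\delta}\le\epsilon^{9/8}.
\]
\end{lemma}

\begin{proof}
Let $K=K_m$ and $n=N(K)$. Write $O^*(x)$ for a quantity bounded by $e^{CW_m}x$, with $C$ absolute and independent of $C_0$. By \eqref{eq:W}, the numbers $K$, $4^n$ and $1/\delta$ are $O^*(1)$. Call a point of $\Omega^3$ \emph{low} if all its coordinates have modulus less than $K$.

\emph{Step 1: a finite expansion of $R$.} Let $\chi$ be the density of $\tau+\delta+(U_1+\dots+U_{n+3})/K$, where the $U_i$ are independent and uniform on $(0,1)$. Since $n+3\le L\le\delta K$, it is supported in $[\tau+\delta,\tau+2\delta]$. It is of class $C^{n+1}$. Putting each derivative on a different convolution factor gives $|\chi^{(i)}|\le K(2K)^i$ for $i\le n+1$. Its Laplace transform is
\[
\hat\chi(\xi)=\int\chi(t)e^{\xi t}\,dt=e^{(\tau+\delta)\xi}\Big(\frac{e^{\xi/K}-1}{\xi/K}\Big)^{n+3}.
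\]
We have $|(e^w-1)/w-1|\le e-2<3/4$ for $|w|\le1$. Hence $|\hat\chi(\xi)|\ge4^{-n-3}e^{\tau\re\xi}$ for $\xi\in\Omega$ with $|\xi|<K$.

Apply Lemma~\ref{lem:interp} to $R(\xi,\eta,\zeta)/(\hat\chi(\xi)e^{\tau\eta}e^{\tau\zeta})$ in each variable in turn. This is possible because interpolation coefficients are fixed real linear combinations of the values at the nodes. We obtain real numbers $r_{ijk}=-r_{ikj}=O^*(\epsilon)$, $0\le i,j,k\le n$, such that at the low points of $A_0^3$
\[
R(a,b,c)=\sum_{i,j,k}r_{ijk}\Big(\frac a{2K}\Big)^i\hat\chi(a)\,e_j(b)\,e_k(c).
\]
Here $e_j(\zeta)=(\zeta/2K)^je^{\tau\zeta}$ for $0<|\zeta|<K$, and $e_j=0$ elsewhere on $\Omega$. The choice $e_j(0)=0$ is allowed because $R$ vanishes when $b=0$ or $c=0$. Each $e_j$ is admissible and $\|e_j\|_\tau\le1$.

Put
\[
\psi_{jk}=\sum_{i=0}^nr_{ijk}(-2K)^{-i}\chi^{(i)},\qquad
H=\sum_{j<k}\int\psi_{jk}(t)\,\gamma(t)\otimes(e_j\wedge e_k)\,dt .
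\]
Then $\psi_{jk}$ and $\psi_{jk}'$ are $O^*(\epsilon)$, and $H$ is a defect with $\|H\|_{\tau+3\delta}=O^*(\epsilon)$. Since $\int\chi^{(i)}(t)e^{at}dt=(-a)^i\hat\chi(a)$, we have $H=R$ at the low points of $A_0^3$.

Let $R^\sharp$ be $0$ at the low points of $\Omega^3$ and $R-H$ at the others. The low points form a union of components of $\Omega^3$, so $R^\sharp$ is a defect. It equals $R-H$ on all of $A_0^3$. A point that is not low has a coordinate with real part greater than $K/2$, and $\delta K\ge L$. Hence
\begin{equation}\label{eq:high}
\|R^\sharp\|_{\tau+4\delta}\le e^{-\delta K/2}\,\|R-H\|_{\tau+3\delta}=O^*(\epsilon^{3/2}).
\end{equation}

\emph{Step 2: oscillations that cancel $H$.} Take a smooth function $\vartheta$ supported in $(\tau,\tau+3\delta)$ and equal to $1$ on $[\tau+\delta,\tau+2\delta]$, with $\vartheta$ and $\vartheta'$ both $O^*(1)$. Number the pairs $j<k$ by $l=1,\dots,\binom{n+1}2$. For the $l$-th pair put
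\[
\omega_l=l\,\epsilon^{-1/2},\qquad u_l(t)=(\epsilon/\omega_l)^{1/2}\,\vartheta(t)\,e_j,\qquad v_l(t)=-2(\epsilon\,\omega_l)^{-1/2}\,\psi_{jk}(t)\,e_k,
\]
and define
\[
D(t)=\sum_l\big(u_l(t)\cos\omega_lt+v_l(t)\sin\omega_lt\big).
\]
In the norm $\|\cdot\|_\tau$, the amplitudes $u_l,v_l$ and their first derivatives are $O^*(\epsilon^{3/4})$. Thus $D=O^*(\epsilon^{3/4})$ and $D'=O^*(\epsilon^{1/4})$. For $t\le\tau+3\delta$ and $i\le2$ we also have
\[
\|\gamma^{(i)}(t)\|_{\tau+4\delta}\le\sup_{\zeta\in\Omega}|\zeta|^ie^{-\delta|\zeta|/2}=O^*(1).
\]

We now estimate the four terms of \eqref{eq:RD} in the norm $\|\cdot\|_{\tau+4\delta}$. In the first, one integration by parts gains a factor $1/\omega_l\le\epsilon^{1/2}$, so this term is $O^*(\epsilon^{5/4})$. The third and fourth are $O^*(\epsilon^{3/2})$ and $O^*(\epsilon^{7/4})$ directly. For the second, write
\[
D\wedge D'=\sum_{l,l'}\omega_{l'}\,(u_l\cos\omega_lt+v_l\sin\omega_lt)\wedge(v_{l'}\cos\omega_{l'}t-u_{l'}\sin\omega_{l'}t)+O^*(\epsilon^{3/2}).
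\]
The summand with $l=l'$ equals $\omega_l\,u_l\wedge v_l=-2\psi_{jk}\,e_j\wedge e_k$. These summands contribute exactly $-H$ to $R[D]$. The summands with $l\ne l'$ oscillate with frequencies $|\omega_l\pm\omega_{l'}|\ge\epsilon^{-1/2}$. Their amplitudes are compactly supported and, together with their first derivatives, are $O^*(\epsilon)$. After one integration by parts they contribute $O^*(\epsilon^{3/2})$. Therefore
\begin{equation}\label{eq:low}
\|R[D]+H\|_{\tau+4\delta}=O^*(\epsilon^{5/4}).
\end{equation}

Put $\widetilde R=R^\sharp+R[D]+H$. It equals $R+R[D]$ on $A_0^3$. By \eqref{eq:high} and \eqref{eq:low}, there is an absolute $C$ with $\|\widetilde R\|_{\tau+4\delta}\le e^{CW_m}\epsilon^{5/4}$ and $\|D'(t)\|_\tau\le e^{CW_m}\epsilon^{1/4}$. If $C_0\ge8C$, then $e^{CW_m}\le\epsilon^{-1/8}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg} when $\sum_{a\in A}1/a<\infty$]
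Let $L_0$ be large and $L_\nu=(9/8)^\nu L_0$ for $\nu\ge0$. Let $m_\nu$ be the largest $m$ with $C_0W_m\le L_\nu$, and put $\delta_\nu=2^{-m_\nu}L_\nu$. The numbers $L_\nu$ with $m_\nu=m$ form a geometric progression below $C_0W_{m+1}$, so their sum is at most $9C_0W_{m+1}$. Hence
\[
\sum_\nu\delta_\nu\le9C_0\sum_{m\ge m_0}2^{-m}W_{m+1}.
\]
As $L_0\to\infty$ we have $m_0\to\infty$. By \eqref{eq:W} we can therefore fix $L_0$ so that $\sum_\nu\delta_\nu<1/4$. Put $\tau_0=-1$ and $\tau_{\nu+1}=\tau_\nu+4\delta_\nu$. Then $\tau_\nu$ increases to a negative limit.

Let $w\ge0$ be a nonzero smooth function supported in $(-3,-2)$. Let $D^*(t)$ be the function equal to $w(t)e^{-3\zeta}$ for $\zeta\ne0$ and to $0$ at $\zeta=0$. After multiplying $w$ by a small constant, we have $|w'|\le1$, and the defect $R_0=R[D^*]$ satisfies $\|R_0\|_{-1}\le e^{-L_0}$.

Repeated use of Lemma~\ref{lem:step} gives perturbations $D^\nu$ supported in $(\tau_\nu,\tau_{\nu+1})$ and defects $R_\nu$ with
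\[
\|(D^\nu)'(t)\|_{\tau_\nu}\le1,\qquad R_{\nu+1}=R_\nu+R[D^\nu]\ \text{ on }A_0^3,\qquad\|R_\nu\|_{\tau_\nu}\le e^{-L_\nu}.
\]
For $a\in A$ define $F_a(t)=1$ for $t>0$, and
\[
F_a(t)=e^{at}+D_a^*(t)+\sum_{\nu\ge0}D_a^\nu(t),\qquad t\le0 .
\]
The perturbations have disjoint supports. On $[\tau_\nu,\tau_{\nu+1}]$ we have $|(D_a^\nu)'(t)|\le e^{a\tau_\nu}<ae^{at}$, and likewise $|(D_a^*)'(t)|<ae^{at}$ on $[-3,-2]$. So $F_a$ increases continuously on each of these intervals and agrees with $e^{at}$ at their endpoints. It follows that $F_a$ is a continuous distribution function.

Let $a,b\in A_0$ and $c\in A$. By \eqref{eq:stokes} and countable additivity,
\[
\int F_aF_b\,dF_c-\frac c{a+b+c}=\lim_{\nu\to\infty}\big(R_\nu(a,b,c)+R_\nu(b,a,c)\big).
\]
The limit is $0$, because $\tau_\nu<0$ gives $|R_\nu|\le e^{-L_\nu}$. By Lemma~\ref{lem:basic} the family is $3$-compatible.

Finally, at a point $t$ with $w(t)>0$,
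\[
F_a(t)^{1/a}=e^t\big(1+w(t)e^{-a(t+3)}\big)^{1/a},
\]
which is strictly decreasing in $a$. So the functions $F_a^{1/a}$ are pairwise different, and Lemma~\ref{lem:basic} again gives the last assertion.
\end{proof}

\subsection{Determining sets}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The negative assertions follow from Theorem~\ref{thm:neg}, and the positive half of (ii) follows from Theorem~\ref{thm:main}.

An unbounded set with bounded gaps contains, for some $d>0$ and every $k\ge1$, a point $a_k\in[2kd,(2k+1)d]$. This sequence is regular and $\sum_k1/a_k=\infty$. Such a set is therefore determining, and this includes every unbounded interval.

For the primes we use the prime number theorem and the following sieve bound \cite[Chapter 3]{MV}. Uniformly in $x\ge0$, $y\ge2$ and integers $h\ge1$, the number of primes $p\in(x,x+y]$ for which $p+h$ is also prime is
\[
O\Big(\frac h{\varphi(h)}\,\frac y{\log^2y}\Big),
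\]
where $\varphi$ is Euler's function. Recall also that $\sum_{h\le H}h/\varphi(h)=O(H)$.

Call a prime $p$ \emph{good} if the next prime is at least $p+\kappa\log p$. Fix $0<\eta\le1$. For large $x$, the window $(x,(1+\eta)x]$ contains $(1+o(1))\eta x/\log x$ primes. Summing the sieve bound over $h\le\kappa\log(2x)$ shows that at most $C\kappa\eta x/\log x$ of them are not good, with $C$ absolute. So there is an absolute $\kappa>0$ for which at least half of them are good.

Cut a half-line into consecutive windows whose relative lengths $\eta$ tend to $0$ slowly enough that this remains true and the number of primes per window tends to infinity. From each window keep a quarter of its primes, rounded down, choosing only good ones. The resulting sequence has counting function asymptotic to $x/(4\log x)$. Hence $a_k\sim4k\log k$, and $a_{k+1}-a_k\ge\kappa\log a_k$. It is regular and $\sum_k1/a_k=\infty$, so Theorem~\ref{thm:main} applies.
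\end{proof}

\end{document}
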